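# A Non-Adaptive Gaussian Mechanism for Near-Optimal Private Synthetic Data, and the Cost of Splitting a Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private generator can produce $m$ synthetic datasets by running $m$ times, spending a $1/m$ fraction of the privacy budget on each run. Räisä and Honkela (2025) left open what this does to accuracy. We determine the answer, up to logarithmic factors, for worst-case workloads of linear queries. With $n$ records of $d$ bits and total budget $\rho$, a single synthetic dataset has minimax squared error $R=\sqrt d/(n\sqrt\rho)$. Averaging over $m$ datasets raises this to $\sqrt m\,R$ because of bias. However, there is a generator whose $m$ runs, sharing only a public random seed, can be decoded jointly to squared error $R$ on all queries at once, for every $m$. This follows from our main theorem, which removes adaptivity from private query release: one application of the Gaussian mechanism to a nonlinear statistic attains the rate of private multiplicative weights. We also show that splitting cannot be made free for arbitrary tasks.

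## 1 INTRODUCTION

Synthetic data generated under *differential privacy* (DP) (Dwork et al., 2006) can be analysed repeatedly at no further privacy cost. A *generative ensemble* (van Breugel et al., 2023) trains a predictor on each of several synthetic datasets and averages the predictions. Räisä and Honkela (2025) decomposed its mean-squared error (MSE), and showed that using $m$ datasets divides two variance terms by $m$ while leaving the other terms unchanged.

That conclusion requires the generator to stay fixed as $m$ grows. Most DP generators do not, since $m$ independent runs must share one privacy budget. Räisä and Honkela note that the value of multiple datasets is unclear in this case. In their experiments, splitting the budget of AIM (McKenna et al., 2022) worked unexpectedly well.

For the Gaussian mechanism, splitting is free: the mean of $m$ releases with budget $\rho/m$ is distributed as one release with budget $\rho$. But the standard algorithms with optimal error on all queries of a large workload are *adaptive*. They repeatedly find a query that the current model answers badly, measure it, and update the model. Independent runs cannot pass this feedback to each other. The question about ensembles therefore leads to a basic question about private query release: is the feedback necessary?

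**Contributions.**

1. We show that it is not. Theorem 2.1 releases any $k$ low-sensitivity statistics with one Gaussian mechanism, at a cost governed by the metric entropy of their range. For linear queries, this gives the optimal rate in maximum error up to logarithmic factors.
2. We construct a generator for which any $j$ of $m$ runs can be combined into a synthetic dataset that is near-optimal for their joint budget $j\rho/m$ (Theorem 2.2). At constant accuracy, a similar guarantee holds relative to the best mechanism for each individual workload (Corollary 2.3).
3. We show that averaging cannot do this. For every generator, splitting multiplies the worst-case MSE rate of the generative ensemble by $\sqrt m$, and this factor is tight (Theorem 2.4).
4. We rule out a black-box version of our positive result. For some tasks, splitting requires $\Omega(m/\log^2m)$ times the budget, however the runs are combined (Theorem 2.5).

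### 1.1 Related Work

The median mechanism (Roth and Roughgarden, 2010), private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) and DualQuery (Gaboardi et al., 2014) all work in adaptive rounds. Private multiplicative weights has squared maximum error $O(R\log k)$, which is optimal for worst-case workloads (Bun et al., 2014; Lyu and Talwar, 2024). Błasiok et al. (2019) give workload-dependent bounds, and Corollary 2.3 uses a packing argument of the same kind as theirs. We take the idea of testing a net of candidate answers from the median mechanism, and the net of small datasets from Blum et al. (2013).

The projection mechanism (Nikolov et al., 2013) post-processes one Gaussian release, and Nikolov (2023) adds noise after a random projection. These control the error *averaged* over queries. The usual conversion to maximum error is adaptive boosting (Dwork et al., 2010). Unbiased mechanisms cannot reach these rates in general (Nikolov and Tang, 2024). To our knowledge, no single Gaussian release was known to attain the optimal rate in maximum error, even up to logarithmic factors.

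Leeman and Manurangsi (2025) solve private selection using adaptive Gaussian queries. Andersson et al. (2025) study lossless repeated release for additive noise mechanisms. Bun et al. (2023) use shared randomness to make private algorithms replicable, at a quadratic cost in sample size.

Our construction uses two known probabilistic ideas: coupling samples through a common Poisson process (Li and El Gamal, 2018), and the invariance of exponential-intensity Poisson processes under independent shifts (see Liggett, 1978). The new ingredient is a stable equilibrium for choosing all measurements at once.

## 2 SPLITTING THE PRIVACY BUDGET

Section 2.1 defines the setting and Section 2.2 presents the mechanism. Section 2.3 applies it to synthetic data, and Section 2.4 gives the lower bounds. All proofs are in Appendix A.

### 2.1 Problem Setting

The real dataset is $D_r\in\mathcal X^n$. Two datasets are *neighbours* if they differ in one record. A *workload* consists of $k$ queries $q:\mathcal X\to[0,1]$ on $\mathcal X=\{0,1\}^d$, and $q(D)$ is the mean of $q$ over a dataset $D$. We write $C,c$ for positive absolute constants, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

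Call two distributions *$\rho$-close* if their Rényi divergences of every order $p>1$, in both directions, are at most $p\rho$. A mechanism is $\rho$-zero-concentrated DP ($\rho$-zCDP) if its outputs on neighbours are $\rho$-close (Bun and Steinke, 2016). The distributions $\mathcal N(x,vI)$ and $\mathcal N(x',vI)$ are $\|x-x'\|_2^2/(2v)$-close.

We allow a *public seed* $\omega$, drawn independently of the data. A mechanism is **$(\rho,\delta)$-private** if, for each pair of neighbours, its two output distributions given $\omega$ are $\rho$-close with probability at least $1-\delta$ over $\omega$. Every $\rho$-zCDP mechanism qualifies. By Proposition 1.3 of Bun and Steinke (2016), applied to each good seed, publishing both the seed and the output is
$$\big(\rho+2\sqrt{\rho\log(1/\delta)},\;2\delta\big)\text{-DP}.$$

To *split the budget*, we run a $(\rho/m,\delta)$-private generator $m$ times, with the same public seed and independent private randomness. Rényi divergences add over independent runs, so the whole release is $(\rho,\delta)$-private.

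Run $i$ returns parameters $\theta_i$, from which a synthetic dataset $D_s^i$ is produced. The generative ensemble answers $q$ by *averaging*, with $\frac1m\sum_iq(D_s^i)$. A *joint rule* is any possibly randomised function of $(\omega,\theta_1,\dots,\theta_m)$. Throughout,
$$R=\frac{\sqrt d}{n\sqrt\rho}.$$

### 2.2 Query Release with One Gaussian Mechanism

Our main theorem applies to any universe $\mathcal X$, and does not require linear queries.

**Theorem 2.1.** *Let $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. Let $f:\mathcal X^n\to[0,1]^k$ satisfy $\|f(D)-f(D')\|_\infty\le\Delta$ for all neighbours, where $\Delta>0$. Let $\mathcal H\subset[0,1]^k$ be a set of $N$ points such that every $f(D)$ is within $\ell_\infty$-distance $\alpha$ of $\mathcal H$. Set*
$$\Gamma=C\,\frac{\Delta\sqrt{\log(eN)}}{\alpha}\,\log^{5/2}\!\Big(\frac{4k\log(eN)}{\alpha\delta}\Big).$$
*There are a seed distribution, a finite-dimensional statistic $F_\omega$, and a decoder $\mathrm{Dec}_\omega$ with values in $\mathcal H$, such that:*

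1. *For all neighbours, $\Pr_\omega\big[\|F_\omega(D)-F_\omega(D')\|_2>\Gamma\big]\le\delta$.*
2. *For every $D$, with $Z\sim\mathcal N(0,I)$,*
$$\Pr_{\omega,Z}\big[\|\mathrm{Dec}_\omega(F_\omega(D)+Z)-f(D)\|_\infty>9\alpha\big]\le\delta.$$

*In particular, releasing $F_\omega(D)+Z$ is $(\Gamma^2/2,\delta)$-private.*

We now describe the construction.

**Tests.** A test is a pair $a=(i,r)$, with $i\in[k]$ and $r\in\{0,\alpha,2\alpha,\dots\}\cap[0,1]$. It asserts that the $i$th answer is near $r$. There are $K\le2k/\alpha$ tests. For a candidate $z\in\mathcal H$ and a dataset $D$, define
$$\ell_a(z)=\mathbf 1\{|z_i-r|>3\alpha\},\qquad \psi_a(D)=\min\Big\{1,\Big(\frac{|f_i(D)-r|}{\alpha}-1\Big)_+\Big\}.$$
Thus $\ell_a$ records whether a candidate fails the test, and $\psi_a$ penalises tests that disagree with the data. The parameters are
$$\beta=20\log(eK),\qquad\eta=2/\beta,\qquad s=5\beta\log(eN),$$
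$$\sigma^{-2}=2\log(20eKs),\qquad\gamma=e^{1-\sigma^2/2},\qquad T=\lceil13\log(k/\delta)\rceil.$$

**Random weights.** Weights $w\in[0,\infty)^K$ define a distribution on candidates,
$$\pi_w(z)\propto\exp\Big(-\eta\sum_aw_a\ell_a(z)\Big).$$
Write $\ell_a(\pi)=\sum_z\pi(z)\ell_a(z)$. Let $\Pi$ be a unit-rate Poisson process on $[K]\times(0,\infty)$. For rates $\lambda\in(0,\infty)^K$, put
$$W_a(\lambda)=\sum_{u:(a,u)\in\Pi}\log_+\frac{\lambda_a}{u},\qquad \mu_a(\lambda)=\mathbb E\,\ell_a\big(\pi_{W(\lambda)+\xi\mathbf 1_a}\big),$$
where $\xi\sim\mathrm{Exp}(1)$ is independent of $\Pi$ and $\mathbf 1_a$ is the $a$th unit vector. In words, test $a$ is drawn a $\mathrm{Poisson}(\lambda_a)$ number of times, each time with an exponential weight. The number $\mu_a$ is the probability of failing it after one extra draw.

**Equilibrium.** Let $\lambda(D)$ solve
$$\lambda_a=s\,\frac{\exp\big(\beta(\mu_a(\lambda)-\psi_a(D))\big)}{\sum_b\exp\big(\beta(\mu_b(\lambda)-\psi_b(D))\big)},\qquad a\in[K].\tag{1}$$
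Lemma A.2 shows that the solution exists and is unique.

**Statistic.** The seed consists of $T$ independent unit-rate Poisson processes on $[K]\times(0,es]$, called *blocks*. For each point $(a,u)$ of each block, $F_\omega(D)$ has the coordinate
$$\frac1\sigma\log_+\frac{\gamma\lambda_a(D)}{u}.\tag{2}$$

**Decoder.** Replace each noisy coordinate $y$ by $(\sigma y-1)_+$. Within each block, sum these values over the points labelled $a$ to obtain $\widehat W_a$. Let $\bar\pi$ be the average of the $T$ distributions $\pi_{\widehat W}$. Return a point of $\mathcal H$ nearest in $\ell_\infty$ to the coordinatewise median of $\bar\pi$.

An adaptive algorithm favours the tests that its current model fails. Equation (1) favours the tests that the final model fails *on average over the random draw*, so it can be solved before anything is released. The difficulty is that this circular definition could be very sensitive to the data. Lemma A.1 shows that $-\mu$ is monotone up to a small error, which the softmax in (1) absorbs. This makes the equilibrium stable.

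### 2.3 Combining Multiple Synthetic Datasets

**Theorem 2.2.** *Let $\rho\le1$, $\delta\in(0,1/2]$ and $L=\log(4nkd/\delta)$. For every workload and every $m$, there is a $(\rho/m,\delta)$-private generator with the following property. For every $D_r$ and every fixed set of $j\in[m]$ runs, a joint rule applied to these runs returns a synthetic dataset $D_s$ such that, with probability at least $1-\delta$,*
$$\max_q\,\big(q(D_s)-q(D_r)\big)^2\le CL^{7/2}\sqrt{\frac mj}\;R.$$

With $j=1$, each run gives a synthetic dataset that is near-optimal for its own budget. With $j=m$, the bound does not depend on $m$.

Theorem 2.1 also gives a comparison with the best mechanism for a given workload.

**Corollary 2.3.** *Let $\alpha,\delta\in(0,1/2]$. Suppose that some $(\rho,\frac1{4n})$-private mechanism answers a workload with maximum error at most $\alpha$, with probability at least $3/4$, on every dataset. Let*
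$$\rho'=C\alpha^{-2}(\rho+n^{-2})\log^5\frac{4k}{\alpha\delta}.$$
*For every $m$, there are a $(\rho'/m,\delta)$-private generator and a joint rule whose synthetic dataset has maximum error at most $18\alpha$, with probability at least $1-\delta$, on every dataset.*

### 2.4 When Splitting Is Costly

Averaging reduces variance and leaves bias unchanged. By Jensen's inequality, the MSE of the generative ensemble on $q$ is at least $(q(D_r)-\mathbb E\,q(D_s^1))^2$. Privacy forces this term to grow with $m$.

**Theorem 2.4.** *Let $d\ge130\log(16n)$. There is a workload of $k\le2nd$ queries such that, for all $m\ge1$, $\rho\le1$ and $\delta\le\frac1{8n}$, every $(\rho/m,\delta)$-private generator has an input $D_r$ on which its synthetic dataset $D_s$ satisfies*
$$\frac1k\sum_q\big(q(D_r)-\mathbb E\,q(D_s)\big)^2\ge c\min\{1,\sqrt m\,R\}.$$

A synthetic dataset computed jointly from $j$ runs is $(j\rho/m,\delta)$-private. Theorem 2.4 with one run of that budget therefore shows that Theorem 2.2 is tight for every $j$, up to logarithmic factors. Conversely, Theorem 2.2 with $j=1$ and convexity show that Theorem 2.4 is tight for averaging.

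For $\delta=n^{-2}$ and in the range of Theorem 2.4, we obtain the following minimax MSE on the worst query of the worst workload, up to factors polylogarithmic in $ndk$.

| Release | MSE |
|---|---|
| One run with budget $\rho$ | $\min\{1,R\}$ |
| $m$ runs with budget $\rho/m$, averaged | $\min\{1,\sqrt m\,R\}$ |
| $m$ runs with budget $\rho/m$, decoded jointly | $\min\{1,R\}$ |

The agreement between the first and last rows does not extend to all tasks.

**Theorem 2.5.** *For every $m\ge2$ and $\rho\le1$, there are a finite universe, a size $n$, and a function defined on a subset of the datasets of size $n$, such that:*

1. *A $\rho$-zCDP mechanism computes the function with probability at least $0.9$ on every input in its domain.*
2. *If a joint rule does the same from $m$ runs of a $(\rho'/m,\delta)$-private generator with $\delta\le\frac1{20n}$, then $\rho'\ge c\rho m/\log^2m$.*

**Practical Considerations.**

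1. With a fixed total budget and averaging, more datasets can increase the error. The rule of thumb of Räisä and Honkela (2025) therefore has no general extension to split budgets.
2. This is compatible with their results for AIM, where the largest gains were for high-variance predictors. The variance of such predictors can also be reduced by sampling several datasets from one trained generator, which costs no extra privacy.
3. If a budget is split, publishing the noisy measurements allows them to be pooled before fitting. This can avoid bias that is irreversible once the fitted answers have been averaged.

## 3 DISCUSSION

**Limitations.** Our upper bounds are information-theoretic. The decoder enumerates a large net, the statistic is defined by an exact equilibrium, and we report no experiments. The logarithmic factors exceed those of private multiplicative weights.

The upper bounds also use a shared public seed, which must be drawn independently of the data, and their sensitivity bound can fail with probability $\delta$ over that seed. We do not know whether the same rate is possible without a seed, or with exact zCDP for every seed. The lower bounds cover both of these cases.

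**Conclusion.** Up to logarithmic factors, one Gaussian release attains the optimal worst-case rate for private synthetic data. A privacy budget can therefore be divided among any number of runs at almost no cost, provided that the runs are decoded jointly. Averaging them costs a factor $\sqrt m$ in the worst case.

## A MISSING PROOFS

### A.1 Proof of Theorem 2.1

We use three standard facts about a unit-rate Poisson process $\Pi$ (Last and Penrose, 2017, Chapters 3–5).

- *Mecke formula:* $\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb E\,h(x,\Pi\cup\{x\})\,dx$ for integrable $h$.
- *Exponential formula:* $\mathbb E\exp\sum_{x\in\Pi}\phi(x)=\exp\int(e^{\phi(x)}-1)\,dx$ for $\phi\ge0$.
- *Marking and mapping:* independently marking the points and applying a measurable map gives a Poisson process with the image intensity.

Fix rates $\lambda,\tilde\lambda\in(0,\infty)^K$. Build $W=W(\lambda)$ and $\tilde W=W(\tilde\lambda)$ from the same $\Pi$, and set
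$$J=\sum_a(\lambda_a-\tilde\lambda_a)\log\frac{\lambda_a}{\tilde\lambda_a},\qquad V=\mathbb E\|\pi_W-\pi_{\tilde W}\|_1^2.$$
Let $t_a(u)=\log_+(\lambda_a/u)$ and $g_a(x)=\mathbb E\,\ell_a(\pi_{W+x\mathbf 1_a})$, and define $\tilde t_a,\tilde g_a$ in the same way from $\tilde\lambda$. Then $\mu_a(\lambda)=\mathbb E\,g_a(\xi)$.

The derivative of $\ell_a(\pi_{w+x\mathbf 1_a})$ in $x$ is $-\eta$ times the variance of a binary variable. Hence
$$-\eta/4\le g_a'\le0.\tag{3}$$
For $h$ with $h(0)=0$, the substitution $u=\lambda_ae^{-x}$ gives
$$\int_0^\infty h(t_a(u))\,du=\lambda_a\,\mathbb E\,h(\xi).\tag{4}$$
The function $t_a-\tilde t_a$ has constant sign, has integral $\lambda_a-\tilde\lambda_a$, and is bounded in absolute value by $|\log(\lambda_a/\tilde\lambda_a)|$. Therefore
$$\sum_a\int(t_a-\tilde t_a)^2\,du\le J.\tag{5}$$

**Lemma A.1 (Near-monotonicity).**
$$\langle\lambda-\tilde\lambda,\ \mu(\lambda)-\mu(\tilde\lambda)\rangle+V/\eta\le\eta J/4.$$

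*Proof.* For any weights $w,\tilde w$, Pinsker's inequality gives
$$\|\pi_w-\pi_{\tilde w}\|_1^2\le\mathrm{KL}(\pi_w\|\pi_{\tilde w})+\mathrm{KL}(\pi_{\tilde w}\|\pi_w)=\eta\sum_a(\tilde w_a-w_a)\big(\ell_a(\pi_w)-\ell_a(\pi_{\tilde w})\big).$$
Adding a point $(a,u)$ to $\Pi$ adds $t_a(u)\mathbf 1_a$ to $W$ and $\tilde t_a(u)\mathbf 1_a$ to $\tilde W$. Taking expectations with the Mecke formula,
$$V/\eta\le\sum_a\int(\tilde t_a-t_a)\big(g_a(t_a)-\tilde g_a(\tilde t_a)\big)\,du.\tag{6}$$

Let $G_a(x)=\int_0^xg_a$. By (3),
$$\big|G_a(y)-G_a(x)-(y-x)g_a(x)\big|\le\tfrac\eta8(y-x)^2.$$
Integration by parts gives $\mathbb E\,G_a(\xi)=\mathbb E\,g_a(\xi)=\mu_a(\lambda)$. So (4) yields
$$\int G_a(t_a)\,du=\lambda_a\mu_a(\lambda),\qquad\int G_a(\tilde t_a)\,du=\tilde\lambda_a\mu_a(\lambda).$$
It follows that
$$\int(\tilde t_a-t_a)\,g_a(t_a)\,du\le(\tilde\lambda_a-\lambda_a)\mu_a(\lambda)+\frac\eta8\int(\tilde t_a-t_a)^2\,du.$$
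Exchanging the two rate vectors gives
$$\int(t_a-\tilde t_a)\,\tilde g_a(\tilde t_a)\,du\le(\lambda_a-\tilde\lambda_a)\mu_a(\tilde\lambda)+\frac\eta8\int(\tilde t_a-t_a)^2\,du.$$
Add these two inequalities, sum over $a$, and use (5) and (6). ∎

**Lemma A.2 (Stability).** *Equation (1) has a unique solution. Let $\tau=4\beta\sqrt s\,\Delta/\alpha$. For neighbours $D,D'$, the rates $\lambda=\lambda(D)$ and $\tilde\lambda=\lambda(D')$ satisfy*
$$J\le\tau^2/4,\qquad\max_a|\log(\lambda_a/\tilde\lambda_a)|\le\tau.$$

*Proof.* The map $\mu$ is continuous by bounded convergence. Since $|\mu_a-\psi_a|\le1$, the right side of (1) maps the compact convex set $\{\sum_a\lambda_a=s,\ \min_a\lambda_a\ge se^{-2\beta}/K\}$ into itself. Brouwer's theorem gives a solution.

Let $\lambda,\tilde\lambda$ be solutions for penalty vectors $\psi,\tilde\psi$, and put $\kappa=\|\psi-\tilde\psi\|_\infty$. Both rate vectors sum to $s$, so the normalising constants cancel in
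$$J=\beta\langle\lambda-\tilde\lambda,\mu(\lambda)-\mu(\tilde\lambda)\rangle-\beta\langle\lambda-\tilde\lambda,\psi-\tilde\psi\rangle.$$
Pinsker's inequality gives $\|\lambda-\tilde\lambda\|_1\le\sqrt{sJ}$. Combining this with Lemma A.1 and $\eta=2/\beta$,
$$J+\beta^2V\le2\beta\kappa\sqrt{sJ}.$$
Dropping $\beta^2V$ bounds $J$. Maximising $2\beta\kappa\sqrt{sJ}-J$ over $J$ bounds $V$. Thus
$$J\le4\beta^2s\kappa^2,\qquad V\le s\kappa^2.\tag{7}$$
Taking $\kappa=0$ proves uniqueness.

Since $\ell_a$ is binary, $\ell_a(\pi_{w+x\mathbf 1_a})$ is the image of $\ell_a(\pi_w)$ under
$$y\mapsto\frac{ye^{-\eta x}}{1-y+ye^{-\eta x}},$$
which is $e^{\eta x}$-Lipschitz on $[0,1]$. Also $\mathbb E\,e^{\eta\xi}=1/(1-\eta)\le2$. Hence
$$|\mu_a(\lambda)-\mu_a(\tilde\lambda)|\le2\,\mathbb E|\ell_a(\pi_W)-\ell_a(\pi_{\tilde W})|\le\mathbb E\|\pi_W-\pi_{\tilde W}\|_1\le\sqrt s\,\kappa.$$
By (1), $|\log(\lambda_a/\tilde\lambda_a)|\le2\beta(\sqrt s\,\kappa+\kappa)\le4\beta\sqrt s\,\kappa$. For neighbours, $\kappa\le\Delta/\alpha$, which proves both bounds. ∎

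**Lemma A.3 (Accuracy on each test).** *If $\lambda=\lambda(D)$ and $\psi_a(D)=0$, then $\mathbb E\,\ell_a(\pi_{W(\lambda)})\le1/4$.*

*Proof.* Write $\psi=\psi(D)$ and $\mu=\mu(\lambda)$. Choose $z^*\in\mathcal H$ within $\alpha$ of $f(D)$. If a test $b=(i,r)$ has $\psi_b<1$, then $|f_i(D)-r|<2\alpha$, so $z^*$ passes it. Thus $\ell_b(z^*)\le\psi_b$ for all $b$.

Let $\mathrm{Ent}$ denote Shannon entropy. For any weights $w$,
$$\eta\langle w,\ell(\pi_w)\rangle-\mathrm{Ent}(\pi_w)=-\log\sum_ze^{-\eta\langle w,\ell(z)\rangle}\le\eta\langle w,\ell(z^*)\rangle.$$
Since $\mathrm{Ent}(\pi_w)\le\log N$ and $\mathbb E\,W=\lambda$, we get
$$\mathbb E\langle W,\ell(\pi_W)\rangle\le\langle\lambda,\psi\rangle+\eta^{-1}\log N.$$
On the other hand, the Mecke formula, (4) and (3) give
$$\mathbb E[W_b\,\ell_b(\pi_W)]=\lambda_b\,\mathbb E[\xi g_b(\xi)]\ge\lambda_b\big(g_b(0)-\eta/2\big)\ge\lambda_b(\mu_b-\eta/2).$$
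Using $\eta\le1/10$ and $\eta s=10\log(eN)$, these bounds imply $\langle\lambda/s,\mu-\psi\rangle\le3/20$.

By (1),
$$\beta\langle\lambda/s,\mu-\psi\rangle+\mathrm{Ent}(\lambda/s)=\log\sum_be^{\beta(\mu_b-\psi_b)}\ge\beta(\mu_a-\psi_a).$$
So $\mu_a\le3/20+(\log K)/\beta\le1/5$. Finally, (3) gives $g_a(0)\le\mu_a+\eta/4\le1/4$. ∎

**Lemma A.4 (Effect of the noise).** *For each $D$ and each block, the law of $\widehat W$, over the seed and the noise, is within total variation distance $1/20$ of the law of $W(\lambda(D))$.*

*Proof.* Extend the block to a Poisson process on $[K]\times(0,\infty)$, and give each point an independent standard Gaussian mark $\zeta$. For points of the block, $\zeta$ is the corresponding coordinate of $Z$. Assign each point the *ideal weight*
$$\Big(\log\frac{\gamma\lambda_a}u+\sigma\zeta-1\Big)_+=\log_+\frac{\lambda_a}{u'},\qquad\text{where }u'=ue^{\sigma^2/2-\sigma\zeta}.$$
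The points $(a,u')$ form a Poisson process. It has unit rate, because the expected number with label $a$ and $u'\le x$ is $x\,\mathbb E\,e^{\sigma\zeta-\sigma^2/2}=x$. The sums of ideal weights therefore have exactly the law of $W(\lambda)$.

Note that $\gamma\lambda_a\le es$. We compare the ideal weights with those of the decoder in three ranges.

- If $u\le\gamma\lambda_a$, they are equal.
- If $\gamma\lambda_a<u\le es$, both vanish unless $\sigma\zeta>1$.
- If $u>es$, the decoder assigns no weight, and the ideal weight vanishes unless $u<es\,e^{\sigma\zeta-1}$.

A discrepancy thus requires a point with $\sigma\zeta>1$ and $u<es\,e^{\sigma\zeta-1}$. Since $\sigma\le1$, the expected number of such points is
$$eKs\,\mathbb E\big[e^{\sigma\zeta-1}\mathbf 1\{\sigma\zeta>1\}\big]\le eKs\,\mathbb E\,e^{(\sigma\zeta-1)/\sigma^2}=eKs\,e^{-1/(2\sigma^2)}=\frac1{20}.\qquad∎$$

*Proof of Theorem 2.1.* For the first claim, fix neighbours with rates $\lambda,\tilde\lambda$, and put
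$$\phi(a,u)=\frac1{\tau^2}\Big(\log_+\frac{\gamma\lambda_a}u-\log_+\frac{\gamma\tilde\lambda_a}u\Big)^2.$$
Lemma A.2 gives $\phi\le1$. Together with (5) for the rates $\gamma\lambda,\gamma\tilde\lambda$, it also gives $\sum_a\int\phi\,du\le\gamma J/\tau^2\le e/4$. By the exponential formula and $e^\phi-1\le(e-1)\phi$,
$$\mathbb E\exp\Big(\frac{\sigma^2}{\tau^2}\|F_\omega(D)-F_\omega(D')\|_2^2\Big)\le e^{Te(e-1)/4}\le e^{2T}.$$
By Markov's inequality, except with probability $e^{-T}\le\delta$,
$$\|F_\omega(D)-F_\omega(D')\|_2^2\le\frac{3T\tau^2}{\sigma^2}=240\,T\beta^3\sigma^{-2}\log(eN)\,\frac{\Delta^2}{\alpha^2}.$$
Each of $T$, $\beta$ and $\sigma^{-2}$ is at most $C\log(4k\log(eN)/(\alpha\delta))$. This proves the first claim.

For the second claim, fix $i\in[k]$ and let $a=(i,\alpha\lfloor f_i(D)/\alpha\rfloor)$, so that $\psi_a(D)=0$. The $T$ values $\ell_a(\pi_{\widehat W})$ are independent and lie in $[0,1]$. By Lemmas A.3 and A.4, their means are at most $0.3$. Hoeffding's inequality gives
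$$\Pr[\ell_a(\bar\pi)\ge1/2]\le e^{-0.08T}\le\delta/k.$$
Every candidate passing $a$ has $|z_i-f_i(D)|\le4\alpha$. So with probability at least $1-\delta$, the coordinatewise median of $\bar\pi$ is within $4\alpha$ of $f(D)$. It is then within $5\alpha$ of $\mathcal H$, and the decoder's output is within $9\alpha$ of $f(D)$. ∎

### A.2 Proof of Theorem 2.2

Let $f(D)$ be the vector of query answers, so $\Delta=1/n$. Consider the $H=\lceil\log_2n\rceil+1$ scales $\alpha=1,\frac12,\dots,2^{1-H}$.

At scale $\alpha$, let $\mathcal H$ consist of the answer vectors of all datasets with $n_0=\lceil\log(4k)/(2\alpha^2)\rceil$ records. By Hoeffding's inequality, $n_0$ independent draws from any $D$ answer all queries within $\alpha$ with probability at least $1/2$. So $\mathcal H$ has the required covering property, and $\log(eN)\le CdL/\alpha^2$.

Theorem 2.1, with failure probability $\delta/H$, gives a statistic $F^\alpha_\omega$ with sensitivity bound
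$$\Gamma_\alpha=\frac{CL^3\sqrt d}{\alpha^2n}.$$
A run of the generator releases, with independent noise at every scale,
$$F^\alpha_\omega(D_r)+\mathcal N(0,v_\alpha I),\qquad v_\alpha=\frac{mH\Gamma_\alpha^2}{2\rho}.$$
For each pair of neighbours, all $H$ sensitivity bounds hold with probability at least $1-\delta$. Each scale then costs $\rho/(mH)$, so the run is $(\rho/m,\delta)$-private.

The mean of $j$ runs has noise variance $v_\alpha/j$. Since $H\le CL$, this is at most one whenever
$$\alpha^2\ge\alpha_*^2:=C_1L^{7/2}\sqrt{m/j}\,R,$$
for a suitable constant $C_1\ge1$. If $\alpha_*>1$, any output satisfies the theorem. Otherwise, $\rho\le1$ implies $\alpha_*\ge1/n$, so some scale lies in $[\alpha_*,2\alpha_*]$.

At this scale, the joint rule adds Gaussian noise to bring the variance to one, and applies the decoder. It returns a dataset of $n_0$ records with the decoded answer vector. The maximum error is at most $18\alpha_*$ with probability at least $1-\delta$. ∎

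### A.3 Proof of Corollary 2.3

The following lemma is also used for both lower bounds.

**Lemma A.5.** *Let $M$ be $(\rho,\delta)$-private. Let $D,D'$ be possibly random datasets, independent of the seed, that differ in at most $t$ records. Except with probability $t\delta$, the laws of $M(D)$ and $M(D')$ given $(D,D',\omega)$ are $t^2\rho$-close. For any set $E$ depending on $(D,D',\omega)$,*
$$\Pr[M(D)\in E]\le t\delta+e^{t^2\rho}\Pr[M(D')\in E]^{1/2}.$$

*Proof.* Join $D$ to $D'$ by $t$ steps, each changing at most one record. Except with probability $t\delta$, consecutive output laws $P_0,\dots,P_t$ are all $\rho$-close. The mechanism that maps $x\in\{0,1\}^t$ to $P_{x_1+\dots+x_t}$ is then $\rho$-zCDP.

Group privacy (Bun and Steinke, 2016, Proposition 1.9) states that a $\rho$-zCDP mechanism has $t^2\rho$-close outputs on inputs at distance $t$. This proves the first claim. The bound at Rényi order two and Cauchy–Schwarz give $P_0(E)\le e^{t^2\rho}P_t(E)^{1/2}$. Take expectations and apply Jensen's inequality. ∎

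*Proof of Corollary 2.3.* Let $\mathcal H$ be a maximal set of answer vectors of size-$n$ datasets with pairwise $\ell_\infty$-distances greater than $2\alpha$. It covers all answer vectors within $2\alpha$, and its size $N$ is at most $\alpha^{-k}$.

The balls of radius $\alpha$ around its points are disjoint. Fix any dataset $D'$. On input $D'$, the assumed mechanism lands in one of these balls with probability at most $1/N$. Let $D$ be a dataset whose answer vector is the centre of that ball. Lemma A.5 gives
$$\tfrac34\le\tfrac14+e^{n^2\rho}N^{-1/2},$$
so $\log N\le2n^2\rho+\log4$.

Theorem 2.1 with radius $2\alpha$ and $\Delta=1/n$ now gives $\Gamma^2/2\le\rho'$. Let each run release $F_\omega(D_r)+\mathcal N(0,mI)$. The joint rule decodes the mean of the runs and returns a dataset with the decoded answer vector. ∎

### A.4 Proof of Theorem 2.4

Let $b=\lceil\log_2n\rceil$ and $B=d-b$. Then $B\ge128\log(16n)$ and $B\ge d/2$. View a record as a pair $(i,x)$, with label $i\in\{0,1\}^b$ and payload $x\in\{-1,1\}^B$. The workload consists of the $2^bB\le2nd$ queries
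$$q_{S,l}(i,x)=\tfrac12\big(1+(-1)^{\langle S,i\rangle}x_l\big),\qquad S\in\{0,1\}^b,\ l\in[B].$$

Put $t=\lfloor\sqrt{Bm/(128\rho)}\rfloor\ge1$ and $h=\lceil n/t\rceil$. Divide the $n$ records into $h$ nonempty groups with distinct labels and sizes $n_i\le t$. Let $A$ be the set of labels used. Every record in group $i$ equals $(i,X^i)$, where the $X^i$ are independent and uniform.

Let $(I,Y)$ be a uniformly chosen record of the synthetic dataset. If the payload of group $i$ is replaced by a fixed vector, the output becomes independent of $X^i$. In that case Hoeffding's inequality gives $\Pr[\langle Y,X^i\rangle\ge B/4]\le e^{-B/32}$. Since $t^2\rho/m\le B/128$, Lemma A.5 shows that on the original data,
$$\Pr[I=i,\ \langle Y,X^i\rangle\ge B/4]\le n_i\delta+e^{B/128-B/64}\le n_i\delta+\frac1{16n}.$$
These probabilities sum to at most $3/16$ over $i\in A$. Hence
$$\mathbb E\sum_{i\in A}\mathbf 1\{I=i\}\langle Y,X^i\rangle\le\frac B4+\frac{3B}{16}\le\frac B2.$$

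For every label $i$, define
$$v_i=\frac{n_i}nX^i-\mathbb E[\mathbf 1\{I=i\}Y\mid D_r],$$
where the first term is zero for $i\notin A$. The previous bound says that $\mathbb E\sum_{i\in A}\langle v_i,X^i\rangle\ge B/2$. Fix a dataset for which this sum is at least $B/2$. By Cauchy–Schwarz, $\sum_i\|v_i\|_2^2\ge B/(4h)$.

The bias on $q_{S,l}$ is $\frac12\sum_i(-1)^{\langle S,i\rangle}v_{i,l}$. By Parseval's identity, its mean square over the workload is
$$\frac1{4B}\sum_i\|v_i\|_2^2\ge\frac1{16h}.$$
The claim follows from $h\le2\max\{1,n/t\}$ and $t\ge\sqrt{dm/\rho}/32$. ∎

### A.5 Proof of Theorem 2.5

**The task.** A record is either an address $i\in[m]$, or a table $x=(x_1,\dots,x_m)$ with entries in $\{0,1\}^{64m}$. For a large constant $C_0$, let
$$r=\big\lceil C_0\sqrt{\log(m)/\rho}\big\rceil,\qquad n=r+\big\lceil C_0\sqrt{m/\rho}\big\rceil.$$
The dataset $D(i,x)$ has $r$ copies of the address $i$ and $n-r$ copies of the table $x$. The task is to return $x_i$.

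**Upper bound.** Release the histogram of addresses with Gaussian noise of variance $2/\rho$, and let $\hat\imath$ be its largest bin. Then release the histogram of the $\hat\imath$th entries of the tables in the same way, and return its largest bin.

Each histogram has $\ell_2$-sensitivity at most $\sqrt2$, so the composition is $\rho$-zCDP. The largest absolute noise over $M$ bins exceeds $y$ with probability at most $2Me^{-y^2\rho/4}$. With $M=m$ and $M=2^{64m}$, both steps succeed together with probability at least $0.9$ when $C_0$ is large.

**Lower bound.** Suppose that $\rho'<c\rho m/\log^2m$ for a small constant $c$. Append the coins of the joint rule to the seed, so that the rule is deterministic.

Run the generator $60m$ times on $D(1,x)$ with the same seed. Let $\mathcal L$ be the set of outputs of the rule on all subsequences of $m$ runs, so $|\mathcal L|\le2^{60m}$. We first show that
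$$\Pr[x_i\in\mathcal L]\ge3/4\quad\text{for every }i\text{ and }x.\tag{8}$$

Given the seed, let $P$ and $Q$ be the laws of one run on $D(1,x)$ and $D(i,x)$. By Lemma A.5, except with probability $r\delta\le1/20$, they are $\kappa$-close with $\kappa=r^2\rho'/m\le Cc/\log m$. Fix such a seed. For small $c$, Markov's inequality at Rényi order $1/(2\kappa)$ gives
$$Q\Big[\frac{dQ}{dP}>e\Big]\le\exp\Big(\frac12-\frac1{4\kappa}\Big)\le\frac1{20m}.$$

Accept each run from $P$ independently with probability $\min\{1,e^{-1}dQ/dP\}$. The measure $\min\{eP,Q\}$ has mass at least $1-\frac1{20m}$. So each run is accepted with probability at least $1/3$, and an accepted run has a law within total variation distance $\frac1{20m}$ of $Q$.

In an unlimited sequence of runs, the first $m$ accepted ones are therefore within distance $1/20$ of $Q^{\otimes m}$. By Markov's inequality, they all occur among the first $60m$ runs except with probability $1/20$. The rule returns $x_i$ from $m$ runs on $D(i,x)$ with probability at least $0.9$. Subtracting the three losses of $1/20$ proves (8).

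Now draw $x$ uniformly. Let $E$ be the event that $x_i\in\mathcal L$ for at least $m/2$ indices $i$. By (8) and Markov's inequality, $\Pr[E]\ge1/2$.

If the runs are instead made on a fixed dataset, $\mathcal L$ is independent of $x$. Then $E$ has probability at most $2^m(2^{-4m})^{m/2}\le2^{-m^2}$. The $60m$ runs together are $(60\rho',\delta)$-private, so Lemma A.5 gives
$$\frac12\le\frac1{20}+e^{60\rho'n^2}\,2^{-m^2/2}.$$
For $m\ge2$, this implies $60\rho'n^2\ge m^2/8$. Since $n^2\le Cm/\rho$, we obtain $\rho'\ge\rho m/C$. This contradicts the assumption on $\rho'$ when $c$ is small enough. ∎
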